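# Frank-Wolfe Bayesian Quadrature: Posterior Contraction from Finite Termination

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic integrator reports a distribution for an integral, and this distribution should concentrate on the true value. Briol, Oates, Girolami and Osborne showed that Frank-Wolfe Bayesian Quadrature does so exponentially fast in a finite-dimensional reproducing kernel Hilbert space, and super-exponentially fast with line search. Their proof combines two rate theorems from optimisation with an asymptotic tail estimate. In this paper we give a proof that needs none of these: the posterior *equals* the point mass at the true integral after finitely many steps. The one inequality used in this proof also yields the explicit consistency bounds of both algorithms, and from these we obtain contraction bounds at every sample size.

## 1 Introduction

When a numerical integral feeds into further computation, it is useful to carry its error along as a probability distribution. Bayesian Quadrature (BQ) [12] supplies such a distribution by conditioning a Gaussian prior on evaluations of the integrand. Briol et al. [3] proposed to select the evaluation points by the Frank-Wolfe (FW) algorithm [7] or by its line-search variant (FWLS), and called the resulting methods FWBQ and FWLSBQ. Their main result is a posterior contraction theorem, which they deduce from a consistency theorem.

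The existing proof rests on three results collected by Bach et al. [1]. These are the existence of a ball around the mean element inside the marginal polytope, the $O(1/n)$ rate of Chen et al. [5] for FW, and the linear rate of Beck and Teboulle [2] for FWLS. The last has a close counterpart for von Neumann's algorithm [6], with a short geometric proof in [14]. The rates are then inserted into an asymptotic formula for the Gaussian tail, a step that reappears in [4].

This paper takes a shorter route. The spaces spanned by the selected features are nested, so in finite dimension they stop growing. The final space contains all the FW iterates, hence also their limit, and from then on BQ is exact. Mere convergence of FW therefore gives contraction at *every* rate. Specifically, we obtain:

1. the contraction theorem, in the asymptotic sense in which [3] derives it, without an interior ball, a fast optimisation rate or a tail estimate;
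2. both consistency bounds, for all $n$, from a single implication, without solving the line search;
3. explicit contraction bounds for all $n$.

No convergence theorem is imported.

## 2 Background

### 2.1 Quadrature Rules and the Mean Element

Let $p$ be a probability density on a compact set $\mathcal X\subset\mathbb R^d$, and write $p[f]=\int f(x)p(x)\,dx$. Let $k$ be a continuous kernel whose reproducing kernel Hilbert space $\mathcal H$ is finite-dimensional. Put $\Phi(x)=k(\cdot,x)$ and $\mu_p=p[\Phi]$, so that $f(x)=\langle f,\Phi(x)\rangle$ and $p[f]=\langle f,\mu_p\rangle$ for $f\in\mathcal H$. The worst-case error of a rule $\sum_i w_if(x_i)$ over the unit ball of $\mathcal H$, or *maximum mean discrepancy* (MMD), is then $\|\mu_p-\sum_iw_i\Phi(x_i)\|$.

The *marginal polytope* $\mathcal M$ is the closed convex hull of $\Phi(\mathcal X)$, and it contains $\mu_p$. Let $D$ be its diameter, which we take to be positive. Let $R\ge 0$ be such that $\mathcal M$ contains the ball of centre $\mu_p$ and radius $R$ within its affine hull. Any such $R$ may be used, and $2R\le D$.

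### 2.2 Bayesian Quadrature

Given design points $x_1,\dots,x_n$, let $P_n$ be the orthogonal projection onto
$$V_n=\operatorname{span}\{\Phi(x_1),\dots,\Phi(x_n)\}.$$
Under the prior $\mathcal{GP}(0,k)$, the posterior for the integral of $f\in\mathcal H$ is $\mathcal N(m_n,\sigma_n^2)$, where
$$m_n=\langle f,P_n\mu_p\rangle,\qquad \sigma_n=\|\mu_p-P_n\mu_p\|=\operatorname{dist}(\mu_p,V_n).\tag{1}$$
Thus $\sigma_n$ is the MMD of the BQ rule [8], and Cauchy-Schwarz gives
$$|p[f]-m_n|\le\sigma_n\|f\|.\tag{2}$$
Appendix A derives the standard formula (1), allowing for a singular Gram matrix.

### 2.3 Design Points from the Frank-Wolfe Algorithm

Start from any $x_1\in\mathcal X$ and $g_1=\Phi(x_1)$, and write $e_n=g_n-\mu_p$. The next point $x_{n+1}$ minimises $\langle e_n,\Phi(x)\rangle$ over $\mathcal X$. Equivalently, $\Phi(x_{n+1})$ minimises $\langle e_n,\cdot\rangle$ over $\mathcal M$. The iterate is updated by
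$$g_{n+1}=(1-\rho)g_n+\rho\,\Phi(x_{n+1}).$$

FWLS takes a step $\rho\in[0,1]$ that minimises $\|e_{n+1}\|$. FW takes $\rho=1/(t_n+1)$, where either $t_n=n$ throughout or $t_n=n+1$ throughout. The first choice gives uniform weights. The second is the literal indexing of Algorithm 1 in [3]. Our proofs cover both.

In all cases $g_n\in V_n\cap\mathcal M$, so
$$\sigma_n\le\|e_n\|.\tag{3}$$

## 3 A Direct Approach: Exactness and Explicit Rates

We keep the assumptions of Section 2. The proofs are in Appendix B.

**Theorem 1 (Exactness).** *For each run of FWBQ or FWLSBQ there is an $n_0$ such that, for all $n\ge n_0$ and all $f\in\mathcal H$, the posterior is the point mass at $p[f]$.*

The posterior mass outside any neighbourhood of $p[f]$ is therefore eventually zero. This proves both contraction rates of [3, Theorem 2] as asymptotic statements, and it holds even when $R=0$.

The proof of Theorem 1 does not bound $n_0$, so we also prove the inequalities at each fixed $n$. For this we take $R>0$, as in the statements of [3], and $\|f\|\le1$, as in its proofs. Appendix A recalls why a positive $R$ exists when $p$ has full support. Define
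$$b_n=\begin{cases}\dfrac{2D^2}{R}\,n^{-1}&\text{for FWBQ},\\[2mm] \sqrt2\,D\exp\Big(-\dfrac{R^2}{2D^2}n\Big)&\text{for FWLSBQ}.\end{cases}$$

**Theorem 2 (Consistency).** *If $R>0$ and $\|f\|\le 1$, then for every $n\ge1$,*
$$|p[f]-m_n|\le\sigma_n\le b_n/\sqrt2 .$$

The bound in [3, Theorem 1] is $b_n$. The spare factor $\sqrt2$ absorbs the bias of the posterior mean in the next result.

**Theorem 3 (Contraction).** *Suppose $R>0$ and $\|f\|\le1$. Let $S\subsetneq\mathbb R$ be an open set containing $p[f]$, and let $\gamma>0$ be the distance from $p[f]$ to $S^c$. For every $n\ge1$, the posterior satisfies*
$$\operatorname{prob}(S^c)\le\sqrt{\frac2\pi}\,\frac{b_n}{\gamma}\exp\Big(-\frac{\gamma^2}{2b_n^2}\Big).\tag{4}$$
*Explicitly,*
$$\operatorname{prob}(S^c)\le\begin{cases}\dfrac{2\sqrt2D^2}{\sqrt\pi R\gamma}\,n^{-1}\exp\Big(-\dfrac{\gamma^2R^2}{8D^4}n^2\Big)&\text{for FWBQ},\\[3mm] \dfrac{2D}{\sqrt\pi\gamma}\exp\Big(-\dfrac{R^2}{2D^2}n-\dfrac{\gamma^2}{4D^2}\,e^{R^2n/D^2}\Big)&\text{for FWLSBQ}.\end{cases}$$

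The FWBQ bound is exactly that of [3]. The FWLSBQ bound printed there is
$$\frac{2D}{\sqrt\pi\gamma}\exp\Big(-\frac{R^2}{2D^2}n-\frac{\gamma^2}{2\sqrt2D}\,e^{R^2n/(2D^2)}\Big),\tag{5}$$
which is (4) with $b_n$ in place of $b_n^2$ in the exponent. Hence (4) implies (5) whenever $b_n\le1$, that is, for $n\ge (D/R)^2\log(2D^2)$, and it decays faster. Section 4 shows that (5) can be false without a restriction on $n$.

Optimal BQ (OBQ) chooses its $n$ points to minimise $\sigma_n$ globally.

**Corollary.** *OBQ satisfies the FWLSBQ bounds of Theorems 2 and 3.*

*Remark:* The tail calculation in [3] discards the bounded shift $(m_n-p[f])/\sigma_n$. This needs justification, since a bounded shift can change a Gaussian tail by an unbounded factor. Our proof of Theorem 3 retains the shift.

*Remark:* Several ingredients are known. Inequality (6) below, with $R=0$, is the perceptron estimate [11], whose use for both step rules is standard (see e.g. [13]). With $R>0$ and uniform weights it is essentially the increment calculation of [5]. Our trial step for FWLS is an algebraic relative of the geometric comparison in [14]. Inequality (3) is the re-weighting argument of [3], and the Corollary is deduced as it is there. Vanishing BQ variance for polynomial kernels at classical nodes appears in [10]. What we add is the observation that FW designs always reach zero variance, the reduction of both rates to the single implication (7), and the finite-sample bound (4).

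## 4 A Worked Example

Let $p$ be uniform on $[-1,1]$, and take $k(x,x')=100(1+xx')$, $x_1=1$ and $f=0$. In orthonormal coordinates $\Phi(x)=(10,10x)$ and $\mu_p=(10,0)$, so $D=20$ and we may take $R=10$. Both algorithms select $x_2=-1$, and Theorem 1 holds with $n_0=2$.

At $n=1$ the posterior is $\mathcal N(0,50)$, while for FWLSBQ $b_1=20\sqrt2\,e^{-1/8}<25$. Take $S=(-\gamma,\gamma)$ and let $\gamma\to\infty$. Then $\log\operatorname{prob}(S^c)\sim-\gamma^2/100$, whereas (5) is $O(e^{-\gamma^2/50})$. So (5) fails for large $\gamma$.

The same failure can be produced at any $n$ with $\sigma_n>0$. Replacing $k$ by $\alpha^2k$ preserves the design and multiplies $\sigma_n$ and $b_n$ by $\alpha$, so that $\sigma_n^2>b_n$ for large $\alpha$. Formula (5) must therefore be read for large $n$, as its derivation in [3] indicates, and (4) is the form that holds throughout.

## 5 Conclusions

In a finite-dimensional space, the posteriors of FWBQ and FWLSBQ contract because the selected features eventually span a space containing the mean element. The geometry of the marginal polytope matters only before that time, and one quadratic inequality controls this period for both step rules. Like the theorems of [3], our results assume exact linear minimisation and finite dimension. Infinite-dimensional spaces call for other tools; see [9] for recent rates for greedy designs.

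## Supplementary Material

### Appendix A: Details of the Setting

*The posterior.* A standard Gaussian vector $F$ in $\mathcal H$ has covariance $\mathbb E[F(x)F(x')]=k(x,x')$, so it realises the prior. Observing $F(x_i)=f(x_i)$ for $i\le n$ amounts to observing $P_nF=P_nf$, and $(I-P_n)F$ is independent of $P_nF$. The conditional law of $\langle F,\mu_p\rangle$ is therefore the law of $\langle f,P_n\mu_p\rangle+\langle F,(I-P_n)\mu_p\rangle$, which gives (1).

*Positivity of $R$* (compare [1, Prop. 1]). Suppose that $p$ has full support in $\mathcal X$. If $\mu_p$ were on the relative boundary of $\mathcal M$, a supporting hyperplane would give a non-zero $v\in\operatorname{span}(\mathcal M-\mu_p)$ with $\langle v,\Phi(x)-\mu_p\rangle\ge0$ for all $x$. This function of $x$ is continuous and has mean zero under $p$, so it vanishes identically. Then $v$ is orthogonal to $\mathcal M-\mu_p$, hence to itself, a contradiction.

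### Appendix B: Proofs of the Theorems and the Corollary

All the proofs start from one inequality, valid with $t=t_n$ for FW and with *every* $t\ge0$ for FWLS:
$$(t+1)^2\|e_{n+1}\|^2\le s^2-2Rs+D^2,\qquad\text{where } s=t\|e_n\|.\tag{6}$$

To see this, put $a=\Phi(x_{n+1})-\mu_p$, so that $\|a\|\le D$. If $e_n\ne0$, the point $\mu_p-Re_n/\|e_n\|$ lies in $\mathcal M$, and the choice of $x_{n+1}$ gives $\langle e_n,a\rangle\le-R\|e_n\|$. This also holds if $e_n=0$. The step $\rho=1/(t+1)$ produces the error $(te_n+a)/(t+1)$, and line search does at least as well. Expanding $\|te_n+a\|^2$ gives (6).

**Proof of Theorem 1 (Exactness).** For either algorithm, take $t=t_n$ in (6) and drop the term $-2Rs$. This shows that $t_n^2\|e_n\|^2$ grows by at most $D^2$ per step, so $g_n\to\mu_p$.

The spaces $V_n$ are nested and $\dim\mathcal H<\infty$, so they are constant from some $n_0$ onwards. The closed space $V_{n_0}$ contains every $g_n$, and hence contains $\mu_p$. By (1), $\sigma_n=0$ and $m_n=p[f]$ for $n\ge n_0$. ∎

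**Proof of Theorem 2 (Consistency).** By (2) and (3), it suffices to show that $\|e_n\|\le b_n/\sqrt2$. Put $C=D^2/R$ and $\theta=\sqrt{1-R^2/D^2}$, and note that $C\ge2D\ge2R$. For $0\le s\le C$, the right-hand side of (6) is at most $C(C-2R)+D^2=\theta^2C^2$. Therefore, for the same values of $t$ as in (6),
$$t\|e_n\|\le C\quad\Longrightarrow\quad(t+1)\|e_{n+1}\|\le\theta C.\tag{7}$$

*For FW, discard the factor $\theta$.* Since $t_1\|e_1\|\le2D\le C$, induction gives $t_n\|e_n\|\le C$. So $\|e_n\|\le C/n=b_n/2$.

*For FWLS, discard the $+1$.* Taking $t=C/\|e_n\|$ gives $\|e_{n+1}\|\le\theta\|e_n\|$; if $e_n=0$, line search gives $e_{n+1}=0$. The point of the ball farthest from $g_1$ is at distance $\|e_1\|+R$ from it, so $\|e_1\|\le D-R\le\theta D$. Hence
$$\|e_n\|\le D\theta^n\le De^{-R^2n/(2D^2)}=b_n/\sqrt2.\qquad ∎$$

**Proof of Theorem 3 (Contraction).** If $\sigma_n=0$, then $\operatorname{prob}(S^c)=0$ by (2). Otherwise the posterior is the law of $p[f]+\sigma_n(Z+\delta)$, where $Z$ is standard normal and $|\delta|\le1$ by (2). Put $\tau=\gamma/b_n$, so that $\gamma/\sigma_n\ge\sqrt2\,\tau$ by Theorem 2.

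For $\lambda>0$ and any real $u$, the tangent-line bound $-z^2/2\le\lambda^2/2-\lambda z$ gives the standard estimate
$$\mathbb P(Z\ge u)\le \frac{e^{\lambda^2/2-\lambda u}}{\lambda\sqrt{2\pi}}.$$
Adding the cases $u=\sqrt2\,\tau\pm\delta$, we get
$$\operatorname{prob}(S^c)\le\mathbb P\big(|Z+\delta|\ge\sqrt2\,\tau\big)\le\sqrt{\frac2\pi}\;\frac{\cosh\lambda}{\lambda}\;e^{\lambda^2/2-\sqrt2\lambda\tau}.$$

Next, $\cosh\lambda\le\frac76e^{\lambda^2/3}$. Indeed, the terms of degree at most four in the Taylor series of $\frac76e^{\lambda^2/3}-\cosh\lambda$ sum to $\big((6-2\lambda^2)^2+\lambda^4\big)/216$. The remaining terms are non-negative because $(2j)!\ge3^jj!$ for $j\ge3$.

Choosing $\lambda=7\tau/6$ now gives
$$\operatorname{prob}(S^c)\le\sqrt{\frac2\pi}\,\frac1\tau\exp\Big(\Big(\frac{245}{216}-\frac{7\sqrt2}{6}\Big)\tau^2\Big)\le\sqrt{\frac2\pi}\,\frac1\tau\,e^{-\tau^2/2},$$
since $245/216<1.14$ and $7\sqrt2/6>1.64$. This is (4). ∎

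**Proof of the Corollary.** The value of $\sigma_n$ for OBQ is at most its value for FWLSBQ, and hence at most $b_n/\sqrt2$. Inequality (2) holds for every design. These two facts give Theorem 2 for OBQ, and they are all that the proof of Theorem 3 uses. ∎
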